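# Telescoping the Error of a Tensor Train

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main accuracy theorem of Novikov, Rodomanov, Osokin and Vetrov (2014), which bounds the error of their Tensor Train (TT) estimate of the partition function of a Markov random field. Starting from the definition of the partition function, one recurrence expresses the error exactly as a telescoping sum. The bound follows term by term, with no auxiliary lemma and no assumption on the rounding. We also sharpen the corollary of the theorem and supply a term that is needed when the published pseudocode is run literally.

## 1. Introduction

The partition function $Z$ of a Markov random field (MRF) is a sum of exponentially many terms. Novikov et al. (2014) estimate it by applying matrices $B_n,\dots,B_1$ in turn to a vector that is kept compressed in the TT-format. Their main accuracy result, Theorem 2 of their paper, bounds the final error by a weighted sum of the compression errors.

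The usual route to this bound has two stages. The first rearranges the sum defining $Z$ into the product $B_1\cdots B_n$. The second proves, by backward induction, a more general inequality for the distance from each computed vector to its exact counterpart $B_i\cdots B_n$.

In this paper we do both jobs with one recurrence. We sum out the variables in the order opposite to that of the algorithm, and pair each partial sum with the computed vector at the same position. The resulting *numbers* run from the estimate to $Z$, and each consecutive difference involves exactly one compression error. The accumulated errors of the intermediate vectors never have to be estimated.

Our contributions are:

- A proof of the full theorem from one recurrence and one telescoping sum.
- A version of the theorem for arbitrary intermediate vectors. It covers both the algorithm analysed by Novikov et al. and their pseudocode, which differ by one rounding.
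- The constant $(n-1)\varepsilon$ in place of $(1+\varepsilon)^{n-1}-1$ in their corollary.

Sec. 2 discusses earlier work and the scope of our claim. Sec. 3–5 fix the setting, sec. 6 states the results, and sec. 7 works through an example. The proofs are in the supplementary material at the end, with the main proof in sec. A.

## 2. Related work

The relevant work falls into three groups: the bound itself, classical error propagation, and tensor network contraction.

The algorithm, the bound, and the use of the mixed-product property to obtain the matrices $B_i$ are due to Novikov et al. (2014). The TT-format and its rounding procedure come from Oseledets (2011). The original proof of the bound is in a supplement that we could not consult. The first stage described above is in sec. 6.1 of their paper, but our account of the second rests on recollection.

Writing a global error as a sum of exactly transported local errors is classical. It is called Lady Windermere's fan in the numerical analysis of differential equations (Hairer et al., 1993) and the hybrid argument in computer science. Similar estimates for perturbed matrix products appear in Higham (2002, ch. 3). We borrow this device, and our simplification is a modest one: it merges the two stages and removes the auxiliary inequality. If the factorization of $Z$ is taken as given, our proof reduces to this classical argument, which we do not claim to shorten further.

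For tensor networks, the closest work we know is that of Gu & Hao (2026). They certify approximate contractions in a lattice model by bounding the effect of each local residual on the exact remaining contraction and summing the results. Evenbly et al. (2025) obtain related exact expansions by inserting complementary projectors into a network.

## 3. Notation

Bold lower case letters denote vectors. We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, so that $\|A\boldsymbol v\|_2\le\|A\|_2\|\boldsymbol v\|_2$. Numbers are identified with $1\times1$ matrices, and empty products equal $1$.

The Kronecker product $\otimes$ of numbers is their ordinary product. For matrices of compatible sizes it has the mixed-product property

$$\Big(\bigotimes_{\ell}P^\ell\Big)\Big(\bigotimes_{\ell}Q^\ell\Big)=\bigotimes_{\ell}\big(P^\ell Q^\ell\big).\tag{1}$$

Entry by entry, (1) is the distributive law.

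## 4. TT-format

A TT-representation writes each entry of a tensor as a product of matrices, one for each index. The matrices belonging to one index form a *core*, and their sizes are the *TT-ranks*. A vector indexed by tuples is treated as a tensor.

The operation $\operatorname{round}(\boldsymbol v,\varepsilon)$ of Oseledets (2011) lowers the TT-ranks and guarantees

$$\|\boldsymbol v-\operatorname{round}(\boldsymbol v,\varepsilon)\|_2\le\varepsilon\|\boldsymbol v\|_2.\tag{2}$$

It first orthogonalizes the cores without changing the tensor. It then visits the cores in order and truncates the singular value decomposition (SVD) of the current one, while all the others are kept orthogonal. At least one singular value is retained, so tensors of rank one, including numbers, are unchanged. For a tensor with two indices, it returns the shortest such truncated SVD that satisfies (2).

These facts about rounding are used only in the corollary and the example.

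## 5. Markov random fields as tensors

Consider an MRF with variables $x_i\in\{1,\dots,d_i\}$, $i=1,\dots,n$, and factors $\boldsymbol\Psi_1,\dots,\boldsymbol\Psi_m$. Each factor is given as a function of all the variables in the TT-format:

$$\boldsymbol\Psi_\ell(\boldsymbol x)=G_1^\ell[x_1]\cdots G_n^\ell[x_n].$$

Here $G_i^\ell[x_i]$ has size $r_{i-1}^\ell\times r_i^\ell$ and $r_0^\ell=r_n^\ell=1$. Our results hold for every choice of these representations. The partition function is

$$Z=\sum_{x_1,\dots,x_n}\ \prod_{\ell=1}^m\big(G_1^\ell[x_1]\cdots G_n^\ell[x_n]\big).\tag{3}$$

## 6. Partition function

### 6.1. The algorithm

Put $R_i=\prod_\ell r_i^\ell$, so that $R_0=R_n=1$. Algorithm 1 of Novikov et al. forms the $R_{i-1}\times R_i$ matrices

$$B_i=\sum_{x_i}\bigotimes_{\ell=1}^m G_i^\ell[x_i]\tag{4}$$

and computes

$$\boldsymbol f_{n+1}=1,\qquad \boldsymbol f_i=\operatorname{round}(B_i\boldsymbol f_{i+1},\varepsilon)\quad(i=n,\dots,1),\qquad \tilde Z=\boldsymbol f_1.$$

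For rounding, a vector of length $R_{i-1}$ is viewed as a tensor of size $r_{i-1}^1\times\dots\times r_{i-1}^m$.

We call this the *printed variant*. The analysis in their sec. 6.2 instead takes $\boldsymbol f_n=B_n$, so the first product is not rounded. We call that the *analysed variant*.

### 6.2. Analysis of the accuracy

We state the main bound first and then a consequence that depends only on $\varepsilon$ and the matrices.

**Theorem 1.** *Let $\boldsymbol f_i\in\mathbb R^{R_{i-1}}$, $i=1,\dots,n$, be arbitrary, and put $\boldsymbol f_{n+1}=1$ and $\tilde Z=\boldsymbol f_1$. Then*

$$|Z-\tilde Z|\le\sum_{i=1}^{n}\|B_1\|_2\cdots\|B_{i-1}\|_2\,\|B_i\boldsymbol f_{i+1}-\boldsymbol f_i\|_2.\tag{5}$$

The proof is in sec. A. In the analysed variant the term $i=n$ vanishes. The other $n-1$ terms are exactly the right-hand side of inequality (9) of Novikov et al. Thus Theorem 1 contains their Theorem 2 for every MRF and every $\varepsilon\ge0$.

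**Corollary 1.** *For either variant of the algorithm and every $\varepsilon\ge0$,*

$$|Z-\tilde Z|\le(n-1)\,\varepsilon\,\|B_1\|_2\cdots\|B_n\|_2.\tag{6}$$

The proof is in sec. B. Since $(n-1)\varepsilon\le(1+\varepsilon)^{n-1}-1$, this implies their Corollary 1.

## 7. An example

We show that the term $i=n$ of (5) cannot be dropped for the printed variant. Given $0<\varepsilon<1$, choose $0<t<1/2$ with $t^2\le\varepsilon$, and put

$$\boldsymbol a[1]=(2,-1),\quad \boldsymbol a[2]=(1,2),\quad \boldsymbol b[1]=(1,t)^\top,\quad \boldsymbol b[2]=(1,-t)^\top.$$

Take three binary variables and the two factors

$$\boldsymbol\Psi_1=\boldsymbol a[x_1]\cdot I_2\cdot\boldsymbol b[x_3],\qquad \boldsymbol\Psi_2=1\cdot\boldsymbol a[x_2]\cdot\boldsymbol b[x_3].$$

Their values $2\pm t$ and $1\pm2t$ are positive. From (3) and (4),

$$Z=(3+t)^2+(3-t)^2=18+2t^2,$$

$$B_1=(3,1),\qquad B_2=I_2\otimes(3,1),\qquad B_3=(2,0,0,2t^2)^\top.$$

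As a $2\times2$ tensor, $B_3$ is $\operatorname{diag}(2,2t^2)$. Since $2t^2\le\varepsilon\|B_3\|_2$, it is rounded to $\boldsymbol f_3=(2,0,0,0)^\top$. The next two products have rank one and are unchanged by rounding, so $\boldsymbol f_2=(6,0)^\top$ and $\tilde Z=18$.

The terms $i=1,2$ of (5) vanish, but the error is $2t^2>0$. The convention $\boldsymbol f_n=B_n$ is therefore needed in the original form of the bound.

## 8. Conclusion

The accuracy theorem for the TT estimate of the partition function follows from one exact identity, obtained by pairing the computed vectors with partial sums of $Z$. The identity does not depend on how the vectors were produced. The same bound therefore holds for fixed-rank, randomized or variational compression.

## Supplementary material

### A. Proof of Theorem 1

Sum out the first $i$ variables to form the row vectors

$$\boldsymbol h_0=1,\qquad \boldsymbol h_i=\sum_{x_1,\dots,x_i}\ \bigotimes_{\ell=1}^m\big(G_1^\ell[x_1]\cdots G_i^\ell[x_i]\big).$$

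Then $\boldsymbol h_n=Z$ by (3). Splitting off the last matrix of each product by (1) gives $\boldsymbol h_i=\boldsymbol h_{i-1}B_i$. Hence

$$Z-\tilde Z=\sum_{i=1}^n\big(\boldsymbol h_i\boldsymbol f_{i+1}-\boldsymbol h_{i-1}\boldsymbol f_i\big)=\sum_{i=1}^n B_1\cdots B_{i-1}\big(B_i\boldsymbol f_{i+1}-\boldsymbol f_i\big).$$

The triangle inequality and $\|A\boldsymbol v\|_2\le\|A\|_2\|\boldsymbol v\|_2$ give (5). ∎

### B. Proof of Corollary 1

Rounding never increases the norm. Indeed, at each truncation all other cores are orthogonal, so the norm of the tensor equals the Frobenius norm of the current core. Discarding singular values cannot increase that norm.

It follows that $\|\boldsymbol f_{i+1}\|_2\le\|B_{i+1}\|_2\cdots\|B_n\|_2$ in both variants. By (2),

$$\|B_i\boldsymbol f_{i+1}-\boldsymbol f_i\|_2\le\varepsilon\|B_i\boldsymbol f_{i+1}\|_2\le\varepsilon\|B_i\|_2\cdots\|B_n\|_2.$$

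Each term of (5) is therefore at most $\varepsilon\|B_1\|_2\cdots\|B_n\|_2$. The term $i=1$ is zero, because $B_1\boldsymbol f_2$ is a number and rounding leaves it unchanged. The remaining $n-1$ terms give (6). ∎
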